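# The bias of kernel and conditional copula estimators with a functional covariate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Limit theorems for kernel estimators with a functional covariate assume that the mean increment of the target over a sphere of radius $s$ behaves like $\vartheta s^\beta$. Whether $\beta=1$ or $\beta=2$ is the reasonable value has been left open. We show that for a Gaussian covariate, any norm and a Fréchet differentiable target, $\beta=1$ with $\vartheta\ne0$ occurs only on a null set of curves. For Hilbert norms we derive a dimension-free expansion, valid for covariates with a continuous score and targets with a sufficiently smooth gradient. For Gaussian covariates with small ball exponent $\gamma$ it gives $\beta=2+\gamma$, so $\beta=4$ for Brownian motion in $L_2$. For twice differentiable index models and almost every Gaussian curve, the expansion holds if and only if the gradient lies in the Cameron–Martin space. For Brownian motion with the supremum norm, and smooth functions of a Hilbert–Schmidt transform of the path, the bias of a local average is instead $h^2$ times an asymptotically mixed normal variable. Under regularity conditions, the conditional copula estimator with a Brownian covariate therefore converges at rate $(\log n)^{-2}$ with the $L_2$-distance. With the supremum distance, uniform weights and a nonrandom bandwidth, the rate is $(\log n)^{-1}$ unless the first-order term vanishes.

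**AMS 2000 subject classifications:** Primary 62G05, 62G20; secondary 60G15, 62H20.

**Keywords and phrases:** Asymptotic bias, conditional copula, functional covariates, mean value formula, Ornstein–Uhlenbeck operator, small ball probability.

## 1. Introduction

Let $(\mathcal X_i,Y_{1i},Y_{2i})$, $i=1,\dots,n$, be independent copies of $(\mathcal X,Y_1,Y_2)$, where the responses are real and the covariate lies in a separable Banach space $(\mathcal E,\|\cdot\|)$. Write $H_\chi$ for the distribution function of $(Y_1,Y_2)$ given $\mathcal X=\chi$, $F_{1\chi}$ and $F_{2\chi}$ for its continuous margins, and $C_\chi$ for its copula. Gijbels et al. (2012) [12] estimate $C_\chi$ by

$$
C_{\chi h}(u_1,u_2)=H_{\chi h}\big(F_{1\chi h}^{-1}(u_1),F_{2\chi h}^{-1}(u_2)\big),\qquad 
H_{\chi h}(y)=\sum_{i=1}^n w_{ni}\,\mathbb I\{Y_{1i}\le y_1,Y_{2i}\le y_2\}. \tag{1}
$$

Here $F_{1\chi h},F_{2\chi h}$ are the margins of $H_{\chi h}$. The weights sum to one and are proportional to $K(\|\mathcal X_i-\chi\|/h)\,\mathbb I\{\|\mathcal X_i-\chi\|<h\}$.

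Put $U=\mathcal X-\chi$. The variance of (1) is governed by the small ball probability $\varphi_\chi(h)=P(\|U\|<h)$. The bias is governed by

$$
\phi_\chi^f(s)=E\big[f(\mathcal X)-f(\chi)\,\big|\,\|U\|=s\big],
$$

with $f(x)=H_x(y)$. In kernel regression the same quantity appears, with $f$ the regression function. Assumption (F3) of [12] postulates that

$$
\phi_\chi^f(s)=\vartheta s^\beta+o(s^\beta),\qquad s\to0_+. \tag{2}
$$

We say that *$f$ has exponent $\beta$ at $\chi$* if (2) holds with $\vartheta\neq0$.

Section 3.2 of [12] points out that the value of $\beta$ is unclear. A real covariate suggests $\beta=2$. The functional regression theory of Ferraty et al. (2007) [10] and (2010) [11] works with $\beta=1$, as does the recent bias reduction of Birke and Greger (2025) [3]. The authors of [12] add that the exponent is hard to find even in a fully specified model.

Most other results replace (2) by a Hölder condition. See Hall et al. (2009) [13], Mas (2012) [17] and Chowdhury and Chaudhuri (2020) [6]. Convergence of ball averages of merely measurable functions is studied in [20]. Closest to the present paper are Mas (2008) [16] and Berlinet et al. (2011) [1]. They expand local moments of principal component scores under regularity conditions on the scores and on the centre. The scale that we call $t_\chi$ essentially appears in their work.

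In this paper we determine the behaviour of $\phi^f_\chi$ at the curves that the covariate actually produces. There are three findings.

- For Gaussian covariates and differentiable targets, the exponent $1$ almost never occurs, whatever the norm.
- For Hilbert norms and sufficiently smooth laws and targets, one bias formula holds in all dimensions. For Gaussian covariates with eigenvalues of order $j^{-p}$ it gives $\beta=2p/(p-1)>2$. For index models we find the exact condition for its validity.
- For Brownian motion with the supremum norm, smooth index models with nonzero gradient have no exponent at all. Their bias is of order $h^2$ in distribution, whereas the Hilbert formula gives $h^4$ in $L_2$. In both norms $-\log\varphi_\chi(h)$ is of order $h^{-2}$, so the small ball exponent does not determine the quality of a distance.

Sections 2, 3 and 4 treat these points in turn. Section 5 gives the consequences for the estimator (1), and Section 6 contains further discussion. All proofs are in the Appendices.

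Throughout, $f$ is Borel and "almost every $\chi$" refers to the law of $\mathcal X$. As $\phi^f_\chi$ is defined up to a null set, limits in $s$ are taken outside a null set. We write $E_h$ for expectation given $\|U\|<h$. The bias of the local average is

$$
B_hf(\chi)=E_h[f(\mathcal X)-f(\chi)].
$$

Standard facts on Gaussian measures (the Cameron–Martin formula, series expansions, log-concavity) are taken from Bogachev (1998) [4].

## 2. Arbitrary norm

By an *index model* we mean $f(x)=g(v_1(x),\dots,v_q(x))$, where $v_1,\dots,v_q$ are continuous linear functionals and $g$ is twice differentiable.

**Theorem 1.** *Let $\mathcal X\neq0$ be a centred Gaussian element of a separable Banach space.*

*(i) At almost every $\chi$ where $f$ is Fréchet differentiable, $f$ does not have exponent $1$.*

*(ii) If $f$ is an index model, then at almost every $\chi$ it has no exponent $\beta<2$.*

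Thus in this setting the derivative of $\phi_\chi^f$ at zero, which is the bias constant of [10], either vanishes or does not exist.

## 3. Hilbert norm

### 3.1. Notations and regularity conditions

Let $\mathcal E$ be a separable Hilbert space. We call $r=r_\chi^f$ the *reduced bias* of $f$ at $\chi$ if

$$
E\big[\zeta(\|U\|)\{f(\mathcal X)-f(\chi)\}\big]=\int_0^\infty \zeta(s)\,r(s)\,s\varphi_\chi(s)\,ds \tag{3}
$$

for all bounded Borel $\zeta$ vanishing outside a fixed neighbourhood of zero. If $\varphi_\chi$ is absolutely continuous, then (3) gives

$$
\phi_\chi^f(s)=t_\chi(s)\,r_\chi^f(s),\qquad t_\chi(s)=\frac{s\,\varphi_\chi(s)}{\varphi_\chi'(s)}. \tag{4}
$$

For Gaussian $\mathcal X$ and $\chi$ in its support, $\log\varphi_\chi$ is concave and $\varphi'_\chi>0$, so (3) and (4) are equivalent.

Let $(e_j)$ be an orthonormal basis and let $\Gamma e_j=\lambda_je_j$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum\lambda_j<\infty$. We write $x_j=\langle x,e_j\rangle$ and denote by $\partial_j$ the derivative along $e_j$. The first two conditions do not require normality.

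**(S)** $\varphi_\chi(h)>0$ for all $h>0$. On a ball around $\chi$ there is a continuous $\mathcal E$-valued map $b$ such that
$$\lambda_jE\,\partial_jg(\mathcal X)=-E\,g(\mathcal X)\langle b(\mathcal X),e_j\rangle$$
for all $j$ and all $C^1$ functions $g$ supported in that ball, with $g$ and $\nabla g$ bounded.

**(D1)** Near $\chi$ one has $\nabla f=\Gamma G$, where $G$ is continuously Fréchet differentiable.

Formally, $\Gamma^{-1}b$ is the gradient of the log-density. Condition (S) holds for the Gaussian law with covariance $\Gamma$, with $b(x)=-x$, and for laws having a positive $C^1$ density with respect to it. It also holds for $\sum\lambda_j^{1/2}\xi_je_j$, if the $\xi_j$ are i.i.d. with finite variance and their log-density has a bounded second derivative on $\mathbb R$.

For Gaussian covariates we can ask less of $f$.

**(G)** $\mathcal E$ is infinite-dimensional and $\mathcal X$ is centred Gaussian with covariance $\Gamma$.

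Let $\mathbb H=\{\psi:\sum\psi_j^2/\lambda_j<\infty\}$ be the Cameron–Martin space. Fix a Hilbert–Schmidt operator $A$ from $\mathcal E$ to a Hilbert space $\mathcal G$. Without loss of generality it has dense range.

**(D2)** There are $a\in\mathcal G$, a bounded self-adjoint operator $Q$ and a function $\varepsilon(s)\to0$ (as $s\to0$) such that, for small $\|u\|$,
$$
\big|f(\chi+u)-f(\chi)-\langle a,Au\rangle-\tfrac12\langle QAu,Au\rangle\big|\le\varepsilon(\|u\|)\,\|Au\|^2 .
$$

Under (D2) we have $\nabla f(\chi)=A^*a$, and we put $\Delta f(\chi)=\operatorname{tr}(A^*QA)$. The condition holds for $f(x)=g(Ax)$ with $g$ twice Fréchet differentiable. Index models correspond to $A$ of finite rank.

### 3.2. Results for a covariate with a score

**Theorem 2.** *Assume (S) and (D1). Then the reduced bias exists, and as $s\to0$,*

$$
r_\chi^f(s)\to\mathcal Lf(\chi)=\tfrac12\operatorname{tr}\{\Gamma\,DG(\chi)\}+\langle G(\chi),b(\chi)\rangle .
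$$

*In particular,*

$$
B_hf(\chi)=\frac{\int_0^hs\,\varphi_\chi(s)\,ds}{\varphi_\chi(h)}\,\{\mathcal Lf(\chi)+o(1)\}. \tag{5}
$$

In $\mathbb R^d$ with design density $f_{\mathbf X}$, we have $\mathcal Lf=\frac12\Delta f+\langle\nabla f,\nabla\log f_{\mathbf X}\rangle$, and the ratio in (5) is asymptotic to $h^2/(d+2)$. This is the classical Nadaraya–Watson bias. In the usual functional case, where $\varphi_\chi(\tau h)/\varphi_\chi(h)\to0$ for $\tau<1$, the ratio is $o(h^2)$.

### 3.3. Results for a Gaussian covariate

Under (G), $\mathcal L$ is the Ornstein–Uhlenbeck operator

$$
\mathcal Lf(\chi)=\tfrac12\Delta f(\chi)-\sum_{j}\lambda_j^{-1}\langle\nabla f(\chi),e_j\rangle\,\chi_j . \tag{6}
$$

**Theorem 3.** *Assume (G) and fix $A$. For almost every $\chi$, the following statements hold for all $f$ satisfying (D2) at $\chi$.*

*(i) If $\sum_j\|Ae_j\|^2/\lambda_j<\infty$, then the series (6) converges and*
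$$\phi_\chi^f(s)=t_\chi(s)\{\mathcal Lf(\chi)+o(1)\}. \tag{7}$$
*This is uniform over families with bounded $\|a\|$, $\|Q\|$ and a common $\varepsilon$.*

*(ii) Let $A$ have finite rank. If $\nabla f(\chi)\in\mathbb H$, then (6) converges and (7) holds. If $\nabla f(\chi)\notin\mathbb H$, then*
$$
\limsup_{s\to0}\frac{\phi_\chi^f(s)}{t_\chi(s)}=+\infty,\qquad \liminf_{s\to0}\frac{\phi_\chi^f(s)}{t_\chi(s)}=-\infty ,
$$
*so that $f$ has no exponent at $\chi$.*

No rate of decay of the eigenvalues is needed in Theorem 3. For polynomial decay it gives the exponent.

**Corollary 1.** *Assume (G) with $\lambda_j\sim cj^{-p}$, $p>1$, and put $\gamma=2/(p-1)$. There is a constant $\kappa>0$ such that, for almost every $\chi$,*

$$
-\log\varphi_\chi(h)\sim\kappa h^{-\gamma},\qquad t_\chi(s)\sim\frac{s^{2+\gamma}}{\kappa\gamma}. \tag{8}
$$

*Hence (7) is the expansion (2) with $\beta=2+\gamma$ and $\vartheta=\mathcal Lf(\chi)/(\kappa\gamma)$. For Brownian motion in $L_2[0,1]$ one has $\kappa=9/32$, and (7) reads*

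$$
\phi_\chi^f(s)=\tfrac{16}{9}\,s^4\,\mathcal Lf(\chi)+o(s^4).
$$

The first relation in (8) is known; see Dereich (2003) [8] and Dereich and Lifshits (2005) [9].

**Remark 1.** For Brownian motion, $\mathbb H$ consists of the absolutely continuous $\psi$ with $\psi(0)=0$ and $\psi'\in L_2$. So $f(x)=\int_0^1t\,x(t)\,dt$ has exponent $4$ almost everywhere, while $f(x)=\int_0^1x(t)\,dt$ almost nowhere has an exponent.

The Hilbert–Schmidt structure in (D2) cannot be dropped. Without it, every exponent in $[2,2+\gamma)$ occurs.

**Proposition 1.** *Under the assumptions of Corollary 1, let $0\le\nu<1$ and $f(x)=\sum_jj^{-\nu}x_j^2$. At almost every $\chi$, $f$ has exponent $2+\nu\gamma$, and $\vartheta<0$.*

In particular $\|x\|^2$ has exponent $2$. This convex function is underestimated at almost every curve.

## 4. Supremum norm

Now let $\mathcal X$ be standard Brownian motion in $C[0,1]$ with the supremum norm. In (D2) we take $A$ to be a Hilbert–Schmidt operator on $L_2[0,1]$, so that $\nabla f(\chi)=A^*a\in L_2[0,1]$.

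**Theorem 4.** *There is a universal constant $\sigma\in(0,\infty)$ with the following property. Let $f$ satisfy (D2), with a fixed $A$, at almost every curve, and let $\chi$ be a Brownian path. Then, as $h\to0$,*

$$
h^{-2}B_hf(\chi)\ \xrightarrow{\ d\ }\ \sigma\,\|\nabla f(\chi)\|_2\,N,
$$

*where $N$ is standard normal and independent of $\chi$. The convergence also holds conditionally on any event of positive probability determined by $\chi$.*

*At almost every $\chi$ with $\nabla f(\chi)\ne0$, the upper and lower limits of $h^{-2}B_hf(\chi)$ are $+\infty$ and $-\infty$. So $f$ has no exponent there.*

Smoothness of the gradient does not help here. The local irregularities of $\chi$ displace its neighbours, and these displacements add up to a white noise. The main point of the proof is that they do not cancel, that is, $\sigma>0$.

## 5. Results for the estimator $C_{\chi h}$

We need two conditions at $\chi$. The second is taken from [12].

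**(H)** $F_{1\chi}$ and $F_{2\chi}$ are continuous and strictly increasing. The functions $x\mapsto H_x(y)$, $y\in[-\infty,\infty]^2$, satisfy (D2) with common $A$ and $\varepsilon$, and with coefficients $a_y,Q_y$ that are norm continuous in $y$.

**(R2)** For $l=1,2$, the partial derivative $C_\chi^{(l)}=\partial C_\chi/\partial u_l$ exists and is continuous where $0<u_l<1$.

These hold, for instance, for normal errors joined by a Frank copula, when the two means and the copula parameter are $C^2$ functions of $Ax$. For a function $\alpha$ of $y$ put

$$
(\Phi_\chi\alpha)(u)=\alpha(y_1,y_2)-C^{(1)}_\chi(u)\,\alpha(y_1,\infty)-C^{(2)}_\chi(u)\,\alpha(\infty,y_2),\qquad y_l=F_{l\chi}^{-1}(u_l).
$$

Let $\mathbb W_\chi$ be an $H_\chi$-Brownian bridge.

### 5.1. Hilbert norm

Let $k_n\to\infty$ and $k_n/n\to0$. The bandwidth $h_n$ is either the distance from $\chi$ to its $(k_n+1)$-th nearest neighbour, or nonrandom with $n\varphi_\chi(h_n)=k_n$.

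**Theorem 5.** *Assume (G) with $\lambda_j\sim cj^{-p}$, $p>1$. Let $\sum_j\|Ae_j\|^2/\lambda_j<\infty$, and let $K$ be continuous and positive on $[0,1]$. For almost every $\chi$ at which (H) and (R2) hold, uniformly on $[0,1]^2$,*

$$
C_{\chi h}-C_\chi=k_n^{-1/2}\,\mathbb Z_n+t_nR_\chi+o_P\big(k_n^{-1/2}+t_n\big). \tag{9}
$$

*Here $\mathbb Z_n$ converges in distribution to $\Phi_\chi\mathbb W_\chi$, and*

$$
R_\chi=\Phi_\chi(\mathcal LH_\chi),\qquad t_n=\frac{\kappa^{p-1}}{\gamma\,\{\log(n/k_n)\}^{p}} .
$$

**Remark 2.** Suppose that $\log k_n=o(\log n)$ and $k_n/(\log n)^{2p}\to\infty$. Then the error is asymptotically deterministic:

$$
(\log n)^{p}\,(C_{\chi h}-C_\chi)\ \xrightarrow{\ P\ }\ \kappa^{p-1}\gamma^{-1}R_\chi .
$$

For Brownian motion in $L_2$ this reads $(\log n)^2(C_{\chi h}-C_\chi)\to\frac9{64}R_\chi$. The values $\beta=1$ and $\beta=2$ would predict the rates $(\log n)^{-1/2}$ and $(\log n)^{-1}$.

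Since $t_n$ increases with $k_n$, every such choice minimizes the asymptotic mean squared error in (9) to first order, wherever $R_\chi\ne0$. The choice $k_n=\lceil\exp\sqrt{\log n}\rceil$ does so for all $p$ at once.

**Remark 3.** When $C_x(u)$ is also twice differentiable jointly in $(Ax,u)$, the chain rule gives

$$
R_\chi=\mathcal LC_\chi+\sum_{l=1}^2\langle\nabla C_\chi^{(l)},\nabla F_{l\chi}\rangle+\tfrac12\sum_{l,m=1}^2C_\chi^{(l,m)}\langle\nabla F_{l\chi},\nabla F_{m\chi}\rangle .
$$

This is an explicit version of the decomposition in Remark 1 of [12].

### 5.2. Supremum norm

**Theorem 6.** *In the setting of Section 4, let $K\equiv1$, and let (H) and (R2) hold at almost every curve, with a fixed $A$. Let $\chi$ be a Brownian path independent of the sample. Let $h_n\to0$ be nonrandom, with $nh_n^4\varphi_\chi(h_n)\to\infty$ in probability. Then for each $u\in(0,1)^2$,*

$$
h_n^{-2}\{C_{\chi h}(u)-C_\chi(u)\}\ \xrightarrow{\ d\ }\ \sigma\,\big\|(\Phi_\chi\nabla H_\chi)(u)\big\|_2\,N .
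$$

By [9], $-h^2\log\varphi_\chi(h)$ converges in probability to a constant $\kappa_\infty\in(0,\infty)$. Hence the bandwidth condition holds if $\liminf h_n^2\log n>\kappa_\infty$. If $\limsup h_n^2\log n<\kappa_\infty$, the ball contains no observation with probability tending to one. So the smallest usable bandwidths give an error of order $(\log n)^{-1}$, unless the limit in Theorem 6 vanishes.

## 6. Further discussion

Theorem 5 gives a simple way to compare Hilbert distances. Under its assumptions, the error is of the order of the $\lfloor\log n\rfloor$-th eigenvalue of the covariance operator in the chosen norm. Theorems 4 and 6 show that the geometry of the norm matters as well. Our results concern a fixed smooth model, so they do not conflict with minimax lower bounds over Hölder classes such as that of [17].

We have not treated the two-stage estimator $\tilde C_{\chi h}$ of [12], which requires expansions at the neighbours of $\chi$. We have also not treated the $L_q$-norms with $q\ne2,\infty$, and we do not know the value of $\sigma$.

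## Appendix A: Arbitrary norm

**Lemma 1.** *Let $Z_1,Z_2,\dots$ be independent symmetric random variables. Let $\Lambda_1,\Lambda_2,\dots$ be linear forms on a finite-dimensional space $\mathcal V$ that are odd measurable functions of $(Z_j)$. Suppose that changing finitely many $Z_j$ changes $(\Lambda_m)$ by a bounded sequence. Then there is a nonrandom subspace $\mathcal V_0$ such that, almost surely, $(\Lambda_m(\psi))_m$ is bounded for all $\psi\in\mathcal V_0$, and is unbounded both above and below for all $\psi\notin\mathcal V_0$.*

*Proof.* The set $\mathcal K=\{\psi:\sup_m\Lambda_m(\psi)<\infty\}$ is a convex cone. Its distance from any fixed point is a tail random variable. By Kolmogorov's zero–one law, applied to a countable dense set of points, the closure of $\mathcal K$ is almost surely a nonrandom cone $\mathcal V_0$. By oddness $\mathcal V_0=-\mathcal V_0$, so $\mathcal V_0$ is a subspace. A convex set contains the relative interior of its closure, hence $\mathcal K=\mathcal V_0$. Apply this to $\psi$ and $-\psi$. ∎

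### Proof of Theorem 1

*Step 1 – Shifts of the centre.* Expand $\mathcal X=\sum_j\xi_j(\mathcal X)g_j$. Here $(g_j)$ is an orthonormal basis of the Cameron–Martin space, chosen so that the $\xi_j$ are continuous linear functionals. The $\xi_j(\mathcal X)$ are i.i.d. standard normal. Put $\bar U_h(\chi)=E_hU$, and let $w=\sum_{j\le J}c_jg_j$.

By the Cameron–Martin formula, moving the centre from $\chi$ to $\chi+w$ multiplies the conditional law of $U$ by a density proportional to $\exp\{-\sum c_j\xi_j(U)\}$. On the ball this density is $1+O(h)$. Therefore

$$
\|\bar U_h(\chi+w)-\bar U_h(\chi)\|=O(h^2),\qquad \bar U_h(-\chi)=-\bar U_h(\chi), \tag{A1}
$$

where the second relation follows from symmetry.

Next let $w$ be a multiple of $g_1$ with $\|w\|=h/2$. The same formula gives $\varphi_{\chi+w}(h/4)\sim\varphi_\chi(h/4)$. These two balls are disjoint and lie in the ball of radius $h$ around $\chi$. So $\limsup\varphi_\chi(h/4)/\varphi_\chi(h)\le1/2$. It follows that if $f$ has exponent $\beta$ at $\chi$, then

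$$
\liminf_{h\to0}\ h^{-\beta}B_hf(\chi)/\vartheta>0. \tag{A2}
$$

From now on $h=1/m$, $m=1,2,\dots$.

*Step 2 – Part (ii).* By (A1), Lemma 1 applies to $\Lambda_m(v)=h^{-2}v(\bar U_h)$ on the span of $v_1,\dots,v_q$. Taylor's formula gives $h^{-2}B_hf(\chi)=\Lambda_m(f'(\chi))+O(1)$. Almost surely this sequence is either bounded or unbounded in both directions. Both cases contradict (A2) when $\beta<2$.

*Step 3 – Part (i).* Fix $v\in\mathcal E^*$. By (A1) and the zero–one law, the upper and lower limits of $v(\bar U_h)/h$ are almost surely constant, and they are opposite numbers. Hence

$$
\liminf v(\bar U_h)/h\le0\le\limsup v(\bar U_h)/h . \tag{A3}
$$

Since $\|\bar U_h\|\le h$, this holds almost surely for all $v$ in any given norm separable subset of $\mathcal E^*$ simultaneously.

The set of Fréchet derivatives of $f$ is norm separable. To see this, fix $\eta>0$. Let $S_l$ be the set of points $x$ of differentiability such that $|f(x+u)-f(x)-f'(x)u|\le\eta\|u\|$ whenever $\|u\|\le2/l$. Take $x,x'\in S_l$ with $\|x-x'\|\le1/l$, and $\|u\|=1/l$. Expanding $f(x+u)-f(x)$ around both $x$ and $x'$ gives $\|f'(x)-f'(x')\|\le4\eta$. Each $S_l$ is separable and these sets cover all points of differentiability, so the derivatives have a countable $4\eta$-net.

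Thus (A3) holds with $v=f'(\chi)$ at almost every point of differentiability. As $B_hf(\chi)=f'(\chi)\bar U_h+o(h)$, it contradicts (A2) with $\beta=1$. ∎

## Appendix B: Hilbert norm

Throughout this appendix $S=\|U\|^2/2$.

### B.1. Proof of Theorem 2

The proof is a version of the Gauss–Green formula. Work in a ball around $\chi$ on which $b$, $G$ and $DG$ are bounded. Put $\bar G(x)=\int_0^1G(\chi+\tau(x-\chi))\,d\tau$. Then

$$
f(x)-f(\chi)=\langle\Gamma\bar G(x),x-\chi\rangle,\qquad \bar G(\chi)=G(\chi),\qquad D\bar G(\chi)=\tfrac12DG(\chi).
$$

Let $\zeta$ be continuous with small support, and put $\bar\zeta(x)=\int_{\|x-\chi\|}^\infty s\,\zeta(s)\,ds$. This function is $C^1$, with gradient $-\zeta(\|x-\chi\|)(x-\chi)$. Apply (S) to $g=\bar\zeta\,\langle\bar G,e_j\rangle$ and sum over $j$. Dominated convergence applies because $\Gamma$ has finite trace. We obtain

$$
E\big[\zeta(\|U\|)\{f(\mathcal X)-f(\chi)\}\big]=E\big[\bar\zeta(\mathcal X)\Psi(\mathcal X)\big],\qquad 
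\Psi=\operatorname{tr}(\Gamma\,D\bar G)+\langle\bar G,b\rangle .
$$

By Fubini's theorem this is (3) with $r(s)=E_s\Psi(\mathcal X)$. Being an identity between signed measures, it extends to bounded Borel $\zeta$. Finally, $\Psi$ is continuous and $\Psi(\chi)=\mathcal Lf(\chi)$. ∎

### B.2. Proof of Theorem 3

Write $\chi_j=\lambda_j^{1/2}\xi_j$. For random $\chi$ the $\xi_j$ are i.i.d. standard normal. Put $W=s^2/2-S$, so that $0<W\le s^2/2$ on $\{\|U\|<s\}$.

*Step 1 – An inversion formula.* For $z>0$ let $E^z$ denote expectation under the law with density proportional to $e^{-zS}$. Under this law the $U_j$ are independent and normal, with

$$
E^zU_j=-\frac{\chi_j}{1+z\lambda_j},\qquad \operatorname{var}^zU_j=\frac{\lambda_j}{1+z\lambda_j}. \tag{B1}
$$

Let $F$ be a continuous polynomial with $F(0)=0$. Suppose that $E^zF(U)=\int_0^\infty e^{-zw}J(w)\,dw$, with absolute convergence, for all $z>0$. Then $E[e^{-zS}F(U)]$ is the Laplace transform of the convolution of $J$ with the law of $S$. By uniqueness of Laplace transforms, the signed measure $E[F(U);S\in dv]$ has density $E[J(v-S);S<v]$. Substituting $v=s^2/2$ shows that the reduced bias of $F(\cdot-\chi)$ is

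$$
r(s)=E_sJ(W). \tag{B2}
$$

*Step 2 – The quadratic term.* For $w>0$ put $M(w)=\sum_j\lambda_j^{-1}e^{-w/\lambda_j}\chi_jAe_j$. Averaging over $\chi$ gives

$$
E\int_0^\infty\|M(w)\|^2dw=\tfrac12\sum_j\|Ae_j\|^2<\infty .
$$

So $M$ is square integrable for almost every $\chi$. Its Laplace transform is $A(I+z\Gamma)^{-1}\chi$, as one sees by integrating over $[\eta,\infty)$ and letting $\eta\to0$. By (B1), formula (B2) applies to $F(U)=\langle QAU,AU\rangle$ with

$$
J(w)=\sum_j\langle QAe_j,Ae_j\rangle e^{-w/\lambda_j}+\int_0^w\langle QM(v),M(w-v)\rangle\,dv .
$$

The integral is at most $\|Q\|\int_0^w\|M\|^2$ in absolute value. Hence $J(w)=\operatorname{tr}(A^*QA)+\|Q\|\,o(1)$ as $w\to0$, and the same holds for the reduced bias as $s\to0$. Taking $Q=I$ shows that the remainder in (D2) has reduced bias $O(\varepsilon(s))$.

*Step 3 – The linear term.* For $F(U)=U_j$ we have $J(w)=-\chi_j\lambda_j^{-1}e^{-w/\lambda_j}$. So the reduced bias of $\langle\psi,\cdot\rangle$ is $-\Lambda_s(\psi)$, where

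$$
\Lambda_s(\psi)=\sum_j\lambda_j^{-1}\psi_j\chi_j\,\rho_j(s),\qquad \rho_j(s)=E_se^{-W/\lambda_j}.
$$

To justify the summation, note that $U_1^2+U_2^2$, and hence $S$, has a bounded density. Therefore $\rho_j(s)\le C\lambda_j/\varphi_\chi(s)$. The series converges absolutely and locally uniformly, and it is continuous in $s>0$. Together with Step 2 this gives

$$
r_\chi^f(s)=\tfrac12\Delta f(\chi)-\Lambda_s(\nabla f(\chi))+o(1). \tag{B3}
$$

*Step 4 – Convergence.* The factors $\rho_j(s)\in[0,1]$ decrease to zero in $j$, and each tends to one as $s\to0$. Summation by parts shows that $\sum\rho_j(s)y_j\to\sum y_j$ for every convergent series $\sum y_j$ in a Hilbert space.

In case (i), the series $\sum\lambda_j^{-1/2}\xi_jAe_j$ converges almost surely in $\mathcal G$. Taking inner products with $a$ gives (7), with the stated uniformity.

In case (ii), let $\mathcal V$ be the range of $A^*$. Almost surely $\sum\lambda_j^{-1/2}\psi_j\xi_j$ converges for all $\psi$ in a basis of $\mathcal V\cap\mathbb H$, and hence for all $\psi$ in that space. This gives (7) when $\nabla f(\chi)\in\mathbb H$.

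*Step 5 – Oscillation.* We adapt the classical argument on the summability of Rademacher series; see Kahane (1985) [14]. The law of $S$, and hence $\rho_j(s)$, depends on $\chi$ only through $(|\xi_j|)$. Condition on these moduli, and apply Lemma 1 to the signs of the $\xi_j$ and the forms $\Lambda_{1/m}$ on $\mathcal V$. This yields a subspace $\mathcal V_0$ depending only on the moduli.

Let $\psi\in\mathcal V_0$. The Rademacher sum $\Lambda_s(\psi)$ has variance $\sum\lambda_j^{-1}\psi_j^2\xi_j^2\rho_j(s)^2$. By the Paley–Zygmund inequality, its square is at least half this variance with probability at least $1/12$. Since $\Lambda_{1/m}(\psi)$ is almost surely bounded, the variances are bounded. Fatou's lemma then gives

$$
\mathcal V_0\subset\mathcal V_1=\Big\{\psi\in\mathcal V:\sum_j\lambda_j^{-1}\psi_j^2\xi_j^2<\infty\Big\}.
$$

The subspace $\mathcal V_1$ is a tail function of $(\xi_j)$, so it is almost surely nonrandom. For a fixed $\psi$ the last series converges almost surely only if $\psi\in\mathbb H$. Thus $\mathcal V_0\subset\mathbb H$.

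By Lemma 1, almost surely $\Lambda_{1/m}(\psi)$ is unbounded in both directions for all $\psi\in\mathcal V\setminus\mathbb H$. Now use (B3) and the continuity of $\Lambda_s$ in $s$. ∎

### B.3. Proof of Corollary 1

Direct integration gives

$$
-\log Ee^{-zS}=\frac12\sum_j\Big\{\log(1+z\lambda_j)+\frac{z\lambda_j}{1+z\lambda_j}\,\xi_j^2\Big\}.
$$

Almost surely $\sum_{j\le m}\xi_j^2\sim m$. By summation by parts and comparison with an integral, the right-hand side is then asymptotic to $dz^{1/p}$ as $z\to\infty$, for a constant $d>0$. De Bruijn's Tauberian theorem (Bingham et al. (1987) [2], Theorem 4.12.9) turns this into

$$
-\log P(S<v)\sim(p-1)(d/p)^{p/(p-1)}\,v^{-1/(p-1)},\qquad v\to0 .
$$

This is the first relation in (8). As $-\log\varphi_\chi$ is convex, the relation may be differentiated, which gives the second.

For Brownian motion $\prod(1+z\lambda_j)=\cosh\sqrt z$ and $\sum z\lambda_j/(1+z\lambda_j)\sim\sqrt z/2$. So $d=3/4$ and $\kappa=9/32$. ∎

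### B.4. Proof of Proposition 1

Here $f(\mathcal X)-f(\chi)=\sum j^{-\nu}(2\chi_jU_j+U_j^2)$. By (B1), formula (B2) holds with

$$
J(w)=\sum_jj^{-\nu}e^{-w/\lambda_j}\big\{1+\xi_j^2(w/\lambda_j-2)\big\}.
$$

Put $\delta=(1-\nu)/p\in(0,1)$. As $w\to0$, for some $c_1>0$,

$$
\sum_j j^{-\nu}e^{-w/\lambda_j}\sim c_1w^{-\delta},\qquad \sum_j j^{-\nu}(w/\lambda_j)e^{-w/\lambda_j}\sim\delta c_1w^{-\delta}.
$$

By the law of large numbers and summation by parts, inserting the factors $\xi_j^2$ does not change these asymptotics. So $J(w)\sim-(1-\delta)c_1w^{-\delta}$ for almost every $\chi$.

Let $v=s^2/2$ and $\theta(v)=1/t_\chi(s)$. Then $\theta$ is the derivative of $\log P(S<v)$, and it is nonincreasing. By (8) it is asymptotic to a multiple of $v^{-1-\gamma/2}$, so $v\theta(v)\to\infty$. Given $S<v$, the variable $W$ has density

$$
\theta(v-w)\exp\Big\{-\int_{v-w}^v\theta\Big\}.
$$

For $w\le v/2$ this is at most $C\theta(v)e^{-\theta(v)w}$, and the density of $\theta(v)W$ converges to $e^{-x}$. On $\{W>v/2\}$ we have $(\theta(v)W)^{-\delta}\to0$ uniformly. Hence $E_sW^{-\delta}\sim\theta(v)^\delta\int_0^\infty x^{-\delta}e^{-x}dx$.

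It follows that $\phi^f_\chi(s)\sim-c_2\,t_\chi(s)^{1-\delta}$ with $c_2>0$. Finally, $(2+\gamma)(1-\delta)=2+\nu\gamma$. ∎

## Appendix C: Supremum norm

### Proof of Theorem 4

Put $T=h^{-2}$, $w(t)=\chi(t/T)/h$ and $V(t)=U(t/T)/h$. Then $w$ is a Brownian motion on $[0,T]$, which we extend to $\mathbb R$ with independent increments. Let $P_w$ be the law of $V$ given $w$ and $\|U\|_\infty<h$. It is the law of $x-w$, where $x$ is a Brownian motion conditioned on $|x-w|<1$ on $[0,T]$. In this appendix $E$ averages over $w$, and $C,\alpha$ are positive constants that may change from line to line.

Put $m^T(t)=E_wV(t)$ and $D_h=h^{-2}E_hU$. For $\psi\in L_2[0,1]$,

$$
\langle\psi,D_h\rangle=T^{-1/2}\int_0^T\psi(t/T)\,m^T(t)\,dt. \tag{C1}
$$

For an interval $I$ and $v,v'\in(-1,1)$, let $P_w^{I,v,v'}$ be the analogous law on $I$ when $x$ is a Brownian bridge and $V$ has endpoints $v,v'$. It depends only on the increments of $w$ in $I$. All these laws are Markov in both time directions. Given the path outside a subinterval, the path inside has a law of the same form.

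*Step 1 – Loss of memory.* A Brownian bridge conditioned to stay between two continuous barriers is stochastically increasing in its endpoints and in both barriers; compare Corwin and Hammond (2014) [7]. Indeed, on a finite grid the higher density $p'$ and the lower density $p$ satisfy $p'(x\vee y)p(x\wedge y)\ge p'(x)p(y)$. This implies stochastic ordering (Karlin and Rinott (1980) [15]), and the ordering is preserved as the mesh tends to zero.

Lowering both barriers by $\eta\in(0,1)$ shows that, for all $v,v'$,

$$
V\text{ under }P_w^{I,v,v'}\ \text{ dominates }\ V-\eta\text{ under }P_w^{I,-1+\eta,-1+\eta}. \tag{C2}
$$

The reflected statement holds as well.

Take $I=[j,j+1]$ and $\eta=1/2$. The law on the right of (C2) charges every nonempty open set of admissible paths. So under $P_w^{I,v,v'}$, each of the events $V(j+\frac12)>\frac14$ and $V(j+\frac12)<-\frac14$ has probability at least $2c_j>0$. Here $c_j$ depends only on the increments of $w$ in $I$, and the $c_j$ are i.i.d.

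The density of $V(j+\frac12)$ is log-concave, because we condition a Gaussian law on a convex set. It is therefore at least $2c_j$ on $[-\frac14,\frac14]$, uniformly in $v,v'$. This is a Doeblin minorization with constant $c_j$, in both time directions. Put

$$
\pi(s,t)=\prod_{j:\,[j,j+1]\subset[s,t]}(1-c_j),\qquad\text{so that}\quad E\,\pi(s,t)\le Ce^{-\alpha(t-s)}. \tag{C3}
$$

Under any of the above laws, changing the given value of $V(s)$ changes the conditional law of $V(t)$ by at most $\pi(s,t)$ in total variation. The same holds with the roles of $s$ and $t$ exchanged.

*Step 2 – Moments.* Let $m_R(t)$ be the mean of $V(t)$ under $P_w^{[t-R,t+R],0,0}$. The process $m_R$ is stationary, bounded and $2R$-dependent. It is odd in $w$ and hence centred, and the same is true of $m^T$.

By Step 1, changing the two endpoints changes this mean by at most $2\pi(t-R,t)+2\pi(t,t+R)$. So $m_R(t)$ converges in mean square to a stationary process $m(t)$, with

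$$
E\{m(t)-m_R(t)\}^2\le Ce^{-\alpha R},\qquad E\{m^T(t)-m(t)\}^2\le Ce^{-\alpha\min(t,T-t)}. \tag{C4}
$$

Taking $R=|t-s|/2$ gives $|E\,m(s)m(t)|\le Ce^{-\alpha|t-s|}$. Define

$$\sigma^2=\int_{\mathbb R}E\,m(0)m(t)\,dt .$$

Step 1 also gives $|\operatorname{cov}_w(V(s),V(t))|\le2\pi(s,t)$. Combining these bounds with (C1), (C3) and (C4), we obtain

$$
E\langle\psi,D_h\rangle^2\le h^{-4}E\,E_h\langle\psi,U\rangle^2\le C\|\psi\|_2^2 . \tag{C5}
$$

For continuous $\psi$ we also obtain $E\langle\psi,D_h\rangle^2\to\sigma^2\|\psi\|_2^2$.

*Step 3 – Asymptotic normality.* Let $\psi$ be continuous, and replace $m^T$ by $m_R$ in (C1). By (C4), the covariance function of $m-m_R$ is bounded by $Ce^{-\alpha\max(R,|t|)}$. So the mean square error of this replacement vanishes as $T\to\infty$ and then $R\to\infty$.

For fixed $R$, apply the central limit theorem for finitely dependent arrays, jointly to the modified integral and finitely many values $\chi(\tau)=T^{-1/2}w(\tau T)$. The limiting cross-covariances vanish. Indeed, time reversal preserves $m_R(0)$ and changes the sign of $w(R)-w(-R)$, so these two variables are uncorrelated. Only windows containing $0$ or $\tau T$ contribute, and their contribution is $O(1/T)$.

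Thus $\langle\psi,D_h\rangle$ converges to $N(0,\sigma^2\|\psi\|_2^2)$, asymptotically independently of any finite set of values of $\chi$. Bounded continuous functions of such values are dense among the integrable functions of $\chi$. So the same limit holds conditionally on any event of positive probability determined by $\chi$. By (C5) this extends to all $\psi\in L_2$.

*Step 4 – Positivity of $\sigma$.* We bound the variance from below through local changes of the environment, in the spirit of Wehr and Aizenman (1990) [19]. Put $\Sigma(w)=\int_0^Tm^T(t)\,dt$. Then $E\Sigma=0$ and $E\Sigma^2/T\to\sigma^2$.

Fix an integer $L$ and a number $z>0$, both to be chosen. For $I=[t_0,t_1]=[iL,(i+1)L]\subset[0,T]$ put

$$\omega_i(t)=\tfrac z2(t-t_0)(t-t_1)\,\mathbb I\{t\in I\}.$$

By the Cameron–Martin formula and integration by parts, the density of $P_{w+\omega_i}$ with respect to $P_w$ is proportional to

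$$
\exp\Big\{z\int_IV-\frac{zL}2\big(V(t_0)+V(t_1)\big)\Big\}.
$$

This factor changes neither the forward transitions after $t_1$ nor the backward transitions before $t_0$. By Step 1 and (C3), the expected absolute change in the mean of $\int_{[0,T]\setminus I}V$ is at most a constant $C_0$. This constant does not depend on $L$, $z$, $i$ or $T$. Fix $L\ge2C_0+2$.

Given the endpoints $v,v'$, the new law inside $I$ is $P_w^{I,v,v'}$ tilted by $\exp(z\int_IV)$. By (C2) with $\eta=1/8$,

$$P_w^{I,v,v'}\Big(\int_IV\ge 3L/4\Big)\ge c(w)>0$$

uniformly in $v,v'$, where the law of $c(w)$ depends only on $L$. After tilting, the event $\int_IV\le2L/3$ therefore has probability at most $\min\{1,e^{-zL/12}/c(w)\}$. By dominated convergence we can choose $z$, depending only on $L$, such that $E\,E_{w+\omega_i}\int_IV\ge L/2$. Since $Em^T(t)=0$, we conclude that

$$
E\,\Sigma(w+\omega_i)\ge L/2-C_0\ge1 .
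$$

Let $Z_i$ be the Cameron–Martin density of the shift $\omega_i$. The last inequality says that $E[\Sigma\,(Z_i-1)]\ge1$. The variables $Z_i-1$ are independent and centred, with a common finite variance $v_0$ that does not depend on $T$. Bessel's inequality gives $E\Sigma^2\ge\lfloor T/L\rfloor/v_0$. Hence $\sigma^2\ge1/(Lv_0)>0$.

*Step 5 – Conclusion.* By (C5), $E\|\Pi AD_h\|^2\le C\|\Pi A\|_{HS}^2$ for every orthogonal projection $\Pi$ of $\mathcal G$. So $AD_h$ is tight. By Step 3 it converges to a centred Gaussian element with covariance $\sigma^2AA^*$, also conditionally on any event of positive probability determined by $\chi$.

Moreover, (C5) gives $E_h\|AU\|^2=O_P(h^4)$. By (D2),

$$
h^{-2}B_hf(\chi)=\langle a(\chi),AD_h\rangle+O_P(h^2). \tag{C6}
$$

The map $a(\chi)$ is measurable, since $\langle a(\chi),Au\rangle$ is a directional derivative of $f$ and $A$ has dense range. Approximating it by simple functions gives the stated convergence.

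Finally, suppose that on an event of positive probability we have $\nabla f(\chi)\ne0$ and $h^{-2}B_hf(\chi)\le M$ for all rational $h<1/M$. This contradicts the conditional limit law on that event. Hence the upper limit is $+\infty$. Replacing $f$ by $-f$ gives the lower limit. An exponent would force $B_hf(\chi)$ to have a fixed sign for small $h$, so there is none. ∎

## Appendix D: Conditional copula estimator

We use Theorem 2.4 of Bücher and Volgushev (2013) [5]. Under (R2), the map sending a distribution function to its copula, defined as in (1), is Hadamard differentiable at $H_\chi$ with derivative $\Phi_\chi$. The tangent space consists of the continuous functions on $[-\infty,\infty]^2$ that vanish at $(\infty,\infty)$ and wherever a coordinate is $-\infty$. We have transferred the statement from $[0,1]^2$ by the strictly increasing margins.

In particular, suppose that $\delta_n\to0$ and that the uniform distance of $(H_{\chi h}-H_\chi)/\delta_n$ from a compact subset of the tangent space tends to zero. Then

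$$
C_{\chi h}-C_\chi=\Phi_\chi(H_{\chi h}-H_\chi)+o(\delta_n). \tag{D.1}
$$

### Proof of Theorem 5

For both types of bandwidth, $n\varphi_\chi(h_n)/k_n\to1$ in probability. The number of observations in the open ball is also $k_n(1+o_P(1))$. By (8), $h_n^{2+\gamma}/(\kappa\gamma)=t_n(1+o_P(1))$.

Given the bandwidth and their number, the observations in the ball are i.i.d. from the conditional law given $\|U\|<h_n$. It therefore suffices to argue along nonrandom sequences $h\to0$ with numbers of observations tending to infinity. Put

$$
\bar H_h(y)=\frac{E_h[K(\|U\|/h)H_{\mathcal X}(y)]}{E_hK(\|U\|/h)} .
$$

By (8), $\|U\|/h\to1$ in conditional probability. Theorem 3(i) and Corollary 1 then give, uniformly in $y$,

$$
\bar H_h-H_\chi=\frac{h^{2+\gamma}}{\kappa\gamma}\{\mathcal LH_\chi+o(1)\}.
$$

The function $\mathcal LH_\chi$ is continuous by (H), and it lies in the tangent space.

With $K_i=K(\|\mathcal X_i-\chi\|/h)$ and sums over the observations in the ball,

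$$
H_{\chi h}(y)-\bar H_h(y)=\frac{\sum K_i\,[\,\mathbb I\{Y_{1i}\le y_1,Y_{2i}\le y_2\}-\bar H_h(y)]}{\sum K_i}.
$$

The summands in the numerator are centred, and the weighted indicators form a uniformly bounded VC class. Further, $K_i\to K(1)>0$ in probability, and $\sup_y|H_x(y)-H_\chi(y)|\to0$ as $x\to\chi$. So the covariance function of the summands converges uniformly to that of $K(1)\mathbb W_\chi$. The central limit theorem for triangular arrays (van der Vaart and Wellner (1996) [18], Theorem 2.11.1) shows that $k_n^{1/2}(H_{\chi h}-\bar H_h)$ converges in distribution to $\mathbb W_\chi$.

Now put $\mathbb Z_n=k_n^{1/2}\Phi_\chi(H_{\chi h}-\bar H_h)$ and $\delta_n=k_n^{-1/2}+t_n$. By asymptotic tightness, (D.1) holds with remainder $o_P(\delta_n)$. This is (9). ∎

### Proof of Theorem 6

Condition on $\chi$ and on the number of observations in the ball. Then $H_{\chi h}$ is an ordinary empirical distribution function with mean $E_hH_{\mathcal X}$. Its uniform error is $O_P\{(n\varphi_\chi(h_n))^{-1/2}\}=o_P(h_n^2)$. By (H), relation (C6) holds uniformly in $y$. Hence

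$$
\sup_y\big|h_n^{-2}\{H_{\chi h}(y)-H_\chi(y)\}-\langle a_y(\chi),AD_{h_n}\rangle\big|=o_P(1).
$$

With probability arbitrarily close to one, $AD_{h_n}$ lies in a fixed compact set $\mathcal C\subset\mathcal G$. For each $\chi$, the functions $y\mapsto\langle a_y(\chi),g\rangle$, $g\in\mathcal C$, form a compact subset of the tangent space. Apply (D.1) for fixed $\chi$, and then integrate over $\chi$ by dominated convergence. This gives

$$
h_n^{-2}\{C_{\chi h}(u)-C_\chi(u)\}=\big\langle(\Phi_\chi a_\cdot(\chi))(u),\,AD_{h_n}\big\rangle+o_P(1).
$$

Since $A^*a_y=\nabla H_\chi(y)$, Step 5 of Appendix C completes the proof. ∎
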